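# Uniform Substitution Is Not Eliminable from Differential Dynamic Logic with Program Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

The uniform substitution calculus for differential dynamic logic (dL) was designed to obtain the instances of axiom schemata from concrete axioms. This paper shows that its substitution rule does more. Over an infinite set of variables, there are formulas $\chi_n$ with program constants that the calculus proves by $n+1$ nested substitutions into lemmas. At least $n-2^N$ of these are needed over any sound, and for rules locally sound, schemata with at most $N$ occurrences of program constants and unary quantifier symbols each. The schemata may restrict the free and bound variables of their instances, and every valid formula without program constants and quantifier symbols may be an axiom. So no finite list of such schemata replaces uniform substitution, and every further level of nesting proves new theorems. The lower bound holds outright for recursively enumerable calculi whose soundness ZFC proves, including the original one. For arbitrary sound calculi it is proved assuming that $2^{\aleph_0}$ is regular.

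## 1 Introduction

Differential dynamic logic has been axiomatized in two styles. The older one uses axiom schemata with side conditions on variables [9]. Platzer's uniform substitution calculus [10, 11] uses concrete formulas as axioms, together with the rule US that infers $\sigma(\phi)$ from $\phi$ for an admissible substitution $\sigma$. The purpose of US is to instantiate axioms, but it applies equally to any lemma that has been proved.

Does substituting into lemmas prove anything new? In propositional and first-order logic it does not [3]. One applies the substitution to the whole proof of the lemma, renaming bound variables where necessary, until it acts only on axioms. In dL a program constant binds *all* variables, so renaming cannot always remove a clash. One might still expect a few additional schemata to close any resulting gap.

This paper proves that they cannot. A formula containing a program constant can define a relation that depends on the entire state. No variable can store that relation while another program constant runs. A predicate symbol can, and US later replaces the symbol by the formula. Several relations can thus be collected along a run and compared in a single loop induction.

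The formulas $\chi_n$ of Section 4 compare $n+1$ relations in this way. Section 5 constructs interpretations in which any $n$ of the relations coexist without revealing that the remaining one is missing. Section 6 uses them to show that $\chi_n$ needs at least $n-2^N$ nested substitutions into lemmas over any sound schemata of *width* at most $N$ (Theorem 11). Width counts occurrences of program constants and unary quantifier symbols. Schemata may bound the free and bound variables of their instances, and rules must be locally sound (Section 3). The set of variables is infinite throughout. Theorem 11 assumes that the continuum is regular. Corollary 13 removes this assumption for recursively enumerable calculi whose soundness is provable in ZFC, such as that of [10].

The closest earlier observation is by Prebet and Platzer [13]. They prove a program equivalence for a function symbol and instantiate it by US, noting that the same proof fails for some of the instances. That concerns one proof, not provability. In propositional modal logics, Jeřábek [7], building on Hrubeš [6], showed that substitution can shorten proofs exponentially, but there it remains eliminable. Blackburn and ten Cate [1] showed that finitely many orthodox rules cannot replace the rules with fresh nominals in hybrid logic, if all pure extensions are to be complete.

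The proof borrows three techniques. Refuting finite axiomatizability by structures whose small parts look standard goes back at least to Monk [8]. Section 5 adapts Steel's forcing with tagged trees [15] to uncountable versions of the alternating trees used by Sipser [14]. Lemma 9 is a filtration in the manner of Fischer and Ladner [5].

## 2 Differential Dynamic Logic

### 2.1 Syntax and Semantics

The language is differential-form dL [10]. There are countably infinitely many variables, and differential symbols are counted among them. As in [11], tests and evolution domains may be arbitrary formulas. The operators $\forall$ and $[\alpha]$ abbreviate the duals of $\exists$ and $\langle\alpha\rangle$.

Function symbols $f$ and predicate symbols $p$ denote smooth functions and relations on the reals, independently of the state. The other uninterpreted symbols will be called *abstract*:

- program constants $a,b,e$ denote arbitrary relations on states;
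- unary quantifier symbols $C$ denote arbitrary maps on sets of states;
- nullary quantifier symbols $P$ denote arbitrary sets of states.

The last kind plays the role of $p(\bar x)$, the predicate of all variables in [10]. A formula is *plain* if it contains no abstract symbol.

The set of states in which $\phi$ is true under interpretation $I$ is $I[\![\phi]\!]$. An inference is *locally sound* if its conclusion is valid in every interpretation in which its premises are valid.

### 2.2 Static Semantics and Uniform Substitutions

Free, bound and must-bound variables are computed syntactically as in [10]. In particular,
$$\mathrm{FV}(\alpha;\beta)=\mathrm{FV}(\alpha)\cup(\mathrm{FV}(\beta)\setminus\mathrm{MBV}(\alpha)),$$
and likewise for $\langle\alpha\rangle\phi$. All variables are free in an abstract symbol. All are bound, and none is must-bound, in a program constant. So a plain formula has finitely many free variables, whereas in any other formula every variable that is not mentioned is free. Truth depends only on the free variables [10, Lemma 3]. An expression without free variables is *closed*.

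A uniform substitution $\sigma$ gives replacements $\sigma f(\cdot)$, $\sigma p(\cdot)$, $\sigma C(\_)$, $\sigma P$ and $\sigma e$, with placeholders for the arguments. The set $\mathrm{FV}(\sigma)$ collects the free variables of the replacements of function and predicate symbols only.

The substitution is *admissible* for $\phi$ if none of these replacements brings a free variable into the scope of an operator that binds it, and the same holds when arguments are put in for placeholders. A program $\alpha$ binds $\mathrm{BV}(\sigma(\alpha))$. Its scope is $\beta$ in $\alpha;\beta$, is $\psi$ in $\langle\alpha\rangle\psi$, and is $\alpha$ itself in $\alpha^*$. A differential equation binds its variables in its own right-hand side and domain. Quantifier symbols and differentials bind all variables.

The *adjoint* $\sigma^*_\nu I$ interprets each symbol by the meaning of its replacement in $I$. For function and predicate symbols, the free variables of the replacement take their values from the state $\nu$.

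**Lemma 1 (Uniform substitution [10, Corollary 6, Lemma 8]).** *If $\sigma$ is admissible for $\phi$, then $\nu\in I[\![\sigma(\phi)]\!]$ iff $\nu\in\sigma^*_\nu I[\![\phi]\!]$. If, moreover, all function and predicate symbols of $\phi$ have closed replacements, then $I[\![\sigma(\phi)]\!]=\sigma^*_\nu I[\![\phi]\!]$ for every $\nu$.*

### 2.3 Runs

A *position* of $\alpha$ is an occurrence of an atomic program that is not inside a test or evolution domain. A run of $\alpha$ is a finite sequence of steps, each executing one position. The programs $\alpha_{<o}$ and $\alpha_{>o}$ describe what can precede and follow a step at position $o$.

| $\alpha$ | $\alpha_{<o}$ | $\alpha_{>o}$ |
|---|---|---|
| atomic | $?\mathit{true}$ | $?\mathit{true}$ |
| $\beta\cup\gamma$ or $\gamma\cup\beta$, with $o$ in $\beta$ | $\beta_{<o}$ | $\beta_{>o}$ |
| $\beta;\gamma$, with $o$ in $\beta$ | $\beta_{<o}$ | $\beta_{>o};\gamma$ |
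| $\beta;\gamma$, with $o$ in $\gamma$ | $\beta;\gamma_{<o}$ | $\gamma_{>o}$ |
| $\beta^*$ | $\beta^*;\beta_{<o}$ | $\beta_{>o};\beta^*$ |

By induction on $\alpha$, the runs with a distinguished step at $o$ are exactly the runs of $\alpha_{<o};o;\alpha_{>o}$, disregarding the added trivial tests. In particular, what may follow a step at $o$ does not depend on the earlier positions. The same induction gives
$$\mathrm{FV}(\alpha_{<o};o)\subseteq\mathrm{FV}(\alpha).\tag{1}$$

## 3 Schematic Calculi

The following notion covers both the instantiation of axioms and axiomatic rules in [10] and traditional side conditions on variables.

**Definition 1 (Schema).** A *schema* consists of premises $\phi_1,\dots,\phi_l$ with $l\ge0$, a conclusion $\phi_0$, and side conditions. The side conditions prescribe supersets for $\mathrm{FV}(\sigma P)$, $\mathrm{FV}(\sigma e)$ and $\mathrm{BV}(\sigma e)$, for the nullary quantifier symbols $P$ and program constants $e$ of the schema.

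An *instance* infers $\sigma(\phi_0)$ from $\sigma(\phi_1),\dots,\sigma(\phi_l)$, where $\sigma$ is admissible, meets the side conditions, and has $\mathrm{FV}(\sigma)=\emptyset$ if $l>0$. The schema is *sound* if all its instances are locally sound. Its *width* is the number of occurrences of program constants and unary quantifier symbols in $\phi_0,\dots,\phi_l$.

A *schematic calculus* is a set of schemata. It is sound, or of width at most $N$, if all its members are.

Every finite calculus has bounded width, and so do many infinite ones. The Barcan schema $\forall x\,[e]P\to[e]\forall x\,P$, with $x$ neither free nor bound in $\sigma e$, has width 2. So do the schemata $P\to[e]P$, one for each pair of disjoint bounds on $\mathrm{FV}(\sigma P)$ and $\mathrm{BV}(\sigma e)$. Restrictions on the variables that a program constant may bind, as in [2], are side conditions in this sense. Renaming variables or raising the dimension of a differential equation does not affect width. Every valid plain formula is a sound schema of width 0.

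Let $\mathsf D$ consist of the axioms and the rules other than US from [10], including first-order logic, real arithmetic, and all renamed and vectorial variants. Modus ponens and generalization are taken in their forms for arbitrary formulas. The calculus $\mathsf D$ has bounded width and is sound [10, Theorem 14 and its proof].

**Definition 2 (Naming depth).** A derivation in $\mathsf C+\mathrm{US}$ is a finite tree of instances of schemata of $\mathsf C$ and applications of US. An application of US is a *naming step* if it replaces some predicate symbol by a formula that is not plain. The *naming depth* of a derivation is the largest number of naming steps on one branch.

Instantiating a schema never counts as a naming step. Neither does any other kind of substitution into a lemma.

## 4 Naming Relations by Uniform Substitution

Fix $n\ge1$ and binary predicate symbols $r_0,\dots,r_{n+1},s,t,z_0,\dots,z_n$. Read each $r_j$ as the move relation of a game on the reals in which a player who cannot move loses. The formula
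$$\mathrm{Tab}(r,s)\equiv\forall x\,\neg s(0,x)\ \land\ \forall k\,\forall x\,\Big(k\ge0\to\big(s(k+1,x)\leftrightarrow\exists y\,(r(x,y)\land\neg s(k,y))\big)\Big)$$
says that $s(k,\cdot)$ tabulates the winning positions of $r$ when play is cut off after $k$ moves. Put
$$\begin{aligned}
\mathrm{Same}&\equiv[k:=0][(k:=k+1)^*]\big(s(k,0)\leftrightarrow t(k,0)\big),\\
H&\equiv\mathrm{Tab}(r_0,s)\land\mathrm{Tab}(r_{n+1},t)\land\neg\mathrm{Same}.
\end{aligned}$$
So $H$ says that position 0 has different values in the first and the last game for some cutoff. The following formula says that $z$ is a bisimulation from $r_j$ to $r_{j+1}$ relating 0 to 0:
$$\begin{aligned}
A_j(z)\equiv z(0,0)\land\forall x\,\forall y\,\Big(z(x,y)\to{}&\forall\hat x\,\big(r_j(x,\hat x)\to\exists\hat y\,(r_{j+1}(y,\hat y)\land z(\hat x,\hat y))\big)\\
{}\land{}&\forall\hat y\,\big(r_{j+1}(y,\hat y)\to\exists\hat x\,(r_j(x,\hat x)\land z(\hat x,\hat y))\big)\Big).
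\end{aligned}$$
The formulas $\Theta_j\equiv H\land A_0(z_0)\land\dots\land A_{j-1}(z_{j-1})$ are plain and closed. The last of them is contradictory, because bisimilar positions have equal values.

**Lemma 2 (Composition).** *$\mathsf D$ derives $\neg\Theta_{n+1}$.*

*Proof.* Let $\Theta$ be $\Theta_{n+1}$ without the conjunct $\neg\mathrm{Same}$. Let $B(x,y)$ be the first-order formula for the relational composition of $z_0,\dots,z_n$. Then $\Theta$ implies in first-order logic that $B$ is a bisimulation from $r_0$ to $r_{n+1}$ with $B(0,0)$. Put
$$\kappa(k)\equiv\Theta\land k\ge0\land\forall x\,\forall y\,\big(B(x,y)\to(s(k,x)\leftrightarrow t(k,y))\big).$$
First-order logic and real arithmetic prove $\Theta\to\kappa(0)$ and $\kappa(k)\to\kappa(k+1)$ and $\kappa(k)\to(s(k,0)\leftrightarrow t(k,0))$. The assignment axiom turns the first two into $\Theta\to[k:=0]\kappa(k)$ and $\kappa(k)\to[k:=k+1]\kappa(k)$. The induction axiom I, with generalization G and the distribution axiom K, gives $\Theta\to\mathrm{Same}$. ∎

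A program constant $b$ defines a binary relation that depends on the state:
$$Z(\cdot_1,\cdot_2)\equiv\langle u:=\cdot_1;\,v:=\cdot_2;\,x:=0;\,y:=0;\,\hat x:=0;\,\hat y:=0;\,b\rangle\mathit{true}.$$
None of $x,y,\hat x,\hat y$ is free in $Z$, so $Z$ can be substituted admissibly for $z$ in $A_j(z)$. The separating formulas are
$$\chi_n\equiv H\to\Big(A_0(Z)\to[a]\big(A_1(Z)\to\dots[a]\big(A_{n-1}(Z)\to[a]\neg A_n(Z)\big)\dots\big)\Big).$$
They deny that the $n+1$ bisimulations can be found in successive states of a run.

**Theorem 3 (Upper bound).** *$\chi_n$ has a derivation of naming depth $n+1$ in $\mathsf D+\mathrm{US}$.*

*Proof.* Put $\xi_n\equiv\neg A_n(Z)$ and $\xi_j\equiv A_j(Z)\to[a]\xi_{j+1}$. Derive $\Theta_j\to\xi_j$ for $j=n,\dots,0$ as follows. The case $j=0$ is $\chi_n$.

Lemma 2 gives $\Theta_n\to\neg A_n(z_n)$, and US with $z_n\mapsto Z$ gives $\Theta_n\to\xi_n$.

From $\Theta_{j+1}\to\xi_{j+1}$, G and K give $[a]\Theta_{j+1}\to[a]\xi_{j+1}$. Since $\Theta_{j+1}$ is closed, $\Theta_{j+1}\to[a]\Theta_{j+1}$ is an instance of the axiom V, which is $p\to[a]p$. Hence
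$$\Theta_j\to\big(A_j(z_j)\to[a]\xi_{j+1}\big).$$
Here $z_j$ occurs only in $A_j(z_j)$. So $z_j\mapsto Z$ is admissible, and US gives $\Theta_j\to\xi_j$. ∎

**Why the Substitutions Do Not Move Up.** The substitution $z_j\mapsto Z$ clashes on the earlier line $\Theta_{j+1}\to[a]\Theta_{j+1}$, and rightly so, since $a$ may change $Z$. The loop in Lemma 2 matters as well. If $\Theta_{n+1}$ were contradictory in first-order logic, Craig interpolation [4] would summarize each $\Theta_j$ by a closed formula without the symbols $z_0,\dots,z_n$, and V could carry that formula instead. The next section excludes such summaries, even in dL itself.

## 5 Hiding Bisimulations

This section assumes that $\mathfrak c=2^{\aleph_0}$ is regular. A set is *small* if it has fewer than $\mathfrak c$ elements. The aim is to construct, for each $i$, games in which all bisimulations except the $i$-th exist, such that given formulas cannot tell where the chain is broken.

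### 5.1 Systems and Conditions

Fix $h\ge1$. Let $T$ be the tree of sequences of at most $h$ reals. The *height* of a node is $h$ minus its length. Fix labellings $\lambda^+,\lambda^-:T\to\{\mathrm W,\mathrm L\}$, for winning and losing, in which all children of an L-node are W and every W-node other than a leaf has $\mathfrak c$ children of either label. The root is W in $\lambda^+$ and L in $\lambda^-$.

Take copies of $T$ numbered $0,\dots,n+1$. *Link* $j$ joins trees $j$ and $j+1$.

**Definition 3 (System).** A *thread* over an interval of trees is a tuple with one node from each of them, all of the same height. A *bundle* is a set of threads that contains the thread of roots, is closed under taking parents, and in which distinct threads share no node. A *system* is a bundle over all $n+2$ trees. It is *complete* if every node lies on a thread.

The *plus label* of a thread in a system is the $\lambda^+$-label of its node in tree 0. Its *minus label* is the $\lambda^-$-label of its node in tree $n+1$. The system has *level* $\ell$ if the two agree on all threads of height at most $\ell$.

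A set of links $E\subsetneq\{0,\dots,n\}$ joins the trees into maximal intervals, called *blocks*. Trees 0 and $n+1$ lie in different blocks, the *outer* ones.

**Definition 4 (Condition).** An *$E$-condition* consists of a small bundle over each block, with threads labelled W or L so that no L-thread has an L-child. In the outer blocks, labels must be those given by $\lambda^+$ in tree 0 and by $\lambda^-$ in tree $n+1$. An *extension* adds labelled threads.

A small system $S$ and a link $i\notin E$ determine an $E$-condition $S_{E,i}$: restrict the threads to the blocks, using plus labels left of link $i$ and minus labels right of it.

**Lemma 4 (Extension).** *If $\mathbf q$ extends $S_{E,i}$, there is a small system $S'\supseteq S$ such that $S'_{E,i}$ extends $\mathbf q$. If $S$ has level $\ell+1$, then $S'$ can be chosen to have level $\ell$.*

*Proof.* For the first assertion alone, read $\ell=-1$ below. Complete each new thread $\beta$ of $\mathbf q$ to a thread over all trees, treating parents before children. In each tree outside the block of $\beta$, choose a child of the node on the completed parent thread. Avoid all nodes used in $\mathbf q$ or chosen earlier. These form a small set.

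Suppose that the block is left of link $i$; the other case is symmetric. If tree 0 is outside the block, choose there a node with the label of $\beta$. This is possible because the parent's plus label is its label in $\mathbf q$, which is W whenever $\beta$ is L.

In tree $n+1$ choose a node with the label of $\beta$ if its height is at most $\ell$, and a W-node otherwise. If an L-node is required, the parent has plus label W and height at most $\ell+1$. Its minus label is then W too, by the level of $S$ if it is old and by construction if it is new. So the choice is possible. ∎

### 5.2 Circuits and Forcing

Let $\Sigma$ consist of the predicate symbols of Section 4 and infinitely many constants, that is, nullary function symbols. For a plain $\Sigma$-formula $\phi$, let $\mathrm{lk}(\phi)$ be the set of $j$ such that $z_j$ occurs in $\phi$.

Add a point $*$ to $T$ and identify the result with $\mathbb R$ so that the root is 0. Given values for the constants, a complete system $S$ and a link $i$ define an interpretation $I_{S,i}$ of $\Sigma$.

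- A node of tree $l$ receives the plus label of its thread if $l\le i$, and the minus label otherwise.
- The relation $r_l$ leads from each node to its children, and from each W-leaf of tree $l$ to $*$.
- The relation $z_j$ relates the nodes of trees $j$ and $j+1$ that lie on a common thread, and $*$ to $*$.
- The relations $s(k,\cdot)$ and $t(k,\cdot)$ are empty for $k<1$ and are otherwise defined by the recursions in $\mathrm{Tab}(r_0,s)$ and $\mathrm{Tab}(r_{n+1},t)$.

Trees 0 and $n+1$ carry $\lambda^+$ and $\lambda^-$, so $s$ and $t$ do not depend on $S$ or $i$. By induction on the height $g$ of a node $x$, the formula $s(g+1,x)$ holds iff $\lambda^+(x)=\mathrm W$, and likewise for $t$ and $\lambda^-$. Hence $H$ is true in $I_{S,i}$. For $j\ne i$, the relation $z_j$ is an isomorphism from $r_j$ to $r_{j+1}$ fixing 0, so $A_j(z_j)$ is true as well.

An *$E$-circuit* of rank 0 is an *input*: a statement "leaf $x$ of tree $l$ is labelled W", or a statement $z_j(x,y)$ for nodes $x,y$ and $j\in E$. The $E$-circuits of rank at most $\ell+1$ are the inputs and the expressions $\mathrm{NOR}_\xi F_\xi$, for families of at most $\mathfrak c$ circuits $F_\xi$ of rank at most $\ell$. Such an expression is true iff all its arguments $F_\xi$ are false.

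**Lemma 5 (Bounded rank).** *For every plain $\Sigma$-formula $\phi$ there is a number $R$ with the following property. For all $h$, all values of the constants and all states $\nu$, some $\mathrm{lk}(\phi)$-circuit of rank less than $R$ is true in exactly those $I_{S,i}$ with $\nu\in I_{S,i}[\![\phi]\!]$.*

*Proof.* Negations, truth values, and conjunctions and disjunctions of at most $\mathfrak c$ circuits can be expressed with a bounded increase of rank. There are $\mathfrak c$ states. Use simultaneous induction on formulas and on the statements that a program leads from $\nu$ to $\omega$.

Terms do not depend on $S$ or $i$, so atomic formulas and assignments give inputs or truth values. Boolean operators, tests and choices are immediate. Quantifiers, modalities and sequential compositions give disjunctions over reals or states. A repetition gives a disjunction, over finite sequences of states, of conjunctions of circuits for its body. A differential equation gives a disjunction, over its at most $\mathfrak c$ solutions from $\nu$ to $\omega$, of conjunctions over time of circuits for its domain. ∎

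An $E$-condition *forces* an input if one of its threads witnesses it. It forces $\mathrm{NOR}_\xi F_\xi$ if none of its extensions, itself included, forces any $F_\xi$. Forcing persists under extension. Every condition has an extension that forces either a given NOR or one of its arguments.

Circuits of small rank cannot see labels far above the leaves.

**Lemma 6 (Retagging).** *Two $E$-conditions with the same bundles and the same labels at heights at most $\ell$ force the same $E$-circuits of rank at most $\ell$.*

*Proof.* The case $\ell=0$ is immediate. Let $\mathbf p,\mathbf q$ agree up to height $\ell+1$, and let $\mathbf p'$ extend $\mathbf p$. By symmetry and induction, it suffices to find an extension $\mathbf q'$ of $\mathbf q$ with the bundles of $\mathbf p'$ that agrees with $\mathbf p'$ up to height $\ell$.

On the outer blocks the bundles determine the labels, so copy $\mathbf p'$. On the other blocks, old threads keep their labels from $\mathbf q$. New threads take their labels from $\mathbf p'$ up to height $\ell$ and are labelled W above that height.

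Suppose that this gives an L-thread an L-child. The child is new, so it has height at most $\ell$ and is L in $\mathbf p'$. The parent has height at most $\ell+1$, so it is L in $\mathbf p'$ whether it is old or new. This contradicts that $\mathbf p'$ is a condition. ∎

### 5.3 Generic Interpretations

The preceding lemmas yield interpretations that agree on every formula that avoids their broken links, and even agree on a witness for it.

**Lemma 7 (Hiding).** *If $\mathfrak c$ is regular, there are interpretations $I_i^m$ of $\Sigma$, for $0\le i\le n$ and $m\in\mathbb N$, with these properties.*

1. *For each $m$, the interpretations $I_0^m,\dots,I_n^m$ agree on the constants.*
2. *$H$ and all $A_j(z_j)$ with $j\ne i$ are true in $I_i^m$.*
3. *For every plain $\Sigma$-formula $\phi$ with free variables $\bar x$, there are constants $\bar c$ such that, for each sufficiently large $m$, either $\phi$ is unsatisfiable in all $I_i^m$ with $i\notin\mathrm{lk}(\phi)$, or it is true at $\bar x=\bar c$ in all of them.*

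*Proof.* Enumerate as $\phi_1,\phi_2,\dots$ the plain $\Sigma$-formulas that omit some $z_j$, and put $E_g=\mathrm{lk}(\phi_g)$. Choose pairwise disjoint tuples $\bar c_g$ of distinct constants, one constant for each free variable of $\phi_g$, that do not occur in $\phi_1,\dots,\phi_g$.

Fix $m$. Let $R$ be a common bound from Lemma 5 for $\phi_1,\dots,\phi_m$, and put $h=R+m+1$. Start with the system $S$ that has only the thread of roots. It has level $R+m$.

For $g=1,\dots,m$ proceed as follows. Give value 0 to the constants of $\phi_g$ that have no value yet. Let $F_{g,\nu}$ be the circuit for $\phi_g$ at $\nu$, and put $G_g=\mathrm{NOR}_\nu F_{g,\nu}$. Pick $i\notin E_g$. If $S_{E_g,i}$ forces $G_g$, give $\bar c_g$ the value 0. Otherwise an extension forces some $F_{g,\nu}$. By Lemma 4, enlarge $S$ at the cost of one level so that $S_{E_g,i}$ forces this circuit. Give $\bar c_g$ the values that $\nu$ gives to the free variables of $\phi_g$.

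Give all remaining constants value 0. The final system $S$ has level $R$. By Lemma 6, the circuit forced in round $g$ is forced by $S_{E_g,i}$ for *every* $i\notin E_g$.

Now fix $i$. Starting from $S$, build an increasing chain of length $\mathfrak c$ of small systems, without regard to levels. Take unions at limits; they are small by regularity. Arrange that:

- every node lies on a thread of some member;
- for each $g\le m$ with $i\notin E_g$ and each NOR-subcircuit $F$ of $G_g$, there is a member $S'$ such that $S'_{E_g,i}$ forces $F$ or one of its arguments.

There are $\mathfrak c$ such tasks. One of the first kind is met by adding finitely many threads, using unused children in the other trees. One of the second kind is met by Lemma 4. Let $S^i$ be the union of the chain, and put $I_i^m=I_{S^i,i}$. Properties 1 and 2 hold.

For $i\notin E_g$, a subcircuit of $G_g$ is true in $I_i^m$ iff it is forced along the chain. For inputs this follows from completeness. A forced NOR has no forced argument, so it is true by induction. A true NOR has no forced argument by induction, so it is forced by the second kind of task. Thus the circuit forced in round $g$ is true in all $I_i^m$ with $i\notin E_g$. This is Property 3 for $\phi_g$ and $m\ge g$. ∎

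## 6 Necessity of Uniform Substitution

This section continues to assume that $\mathfrak c$ is regular. It lines up the interpretations of Lemma 7 as a sequence of worlds in which $\chi_n$ is false. Predicate symbols will change their meaning from world to world, which dL does not allow. The task is to show that a derivation of small naming depth cannot detect this.

### 6.1 Worlds

Fix a nonprincipal ultrafilter on $\mathbb N$, to which "almost all $m$" refers. Reserve a variable $w$, so that neither $w$ nor $w'$ occurs in any expression below except where it is explicitly introduced. Since derivations are finite, this is no restriction.

Close $\Sigma$ under definitions. That is, add a function symbol for each polynomial in its arguments and the constants, and a predicate symbol for each closed plain formula with placeholders. Interpret them accordingly in each $I_i^m$. All terms are polynomials, so differentials can be computed away and definitions unfolded. Lemma 7 therefore persists, with $\mathrm{lk}$ referring to the unfolded formula. For fixed $m$, all $I_i^m$ agree on all function symbols.

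From now on $|E|<n$. Let $\Sigma_E$ consist of the symbols whose unfolding involves $z_j$ only for $j\in E$. An *$E$-expression* (term, formula or program) is one over $\Sigma_E$ and the program constants $a,b$. An *$E$-arrangement* is a map $\iota:\{0,\dots,n\}\to\{0,\dots,n\}$ with $\iota(j)\notin E\cup\{j\}$ for all $j$.

For $d\in\mathbb R$ put $\mathrm{wd}(d)=\min(n,\max(0,\lfloor d\rfloor))$. *World* $j$ is the set of states $\nu$ with $\mathrm{wd}(\nu(w))=j$. Its *entry state* $\epsilon_j$ has $w=j$ and is 0 elsewhere. Let $\psi^w$ arise from $\psi$ by giving every predicate symbol the additional first argument $w$.

**Definition 5 (World interpretation).** For an $E$-arrangement $\iota$, the interpretation $M_\iota^m$ is defined as follows.

- Function symbols have their common meaning in the $I_i^m$.
- $p(d,\bar d)$ holds iff $p(\bar d)$ holds in $I^m_{\iota(\mathrm{wd}(d))}$.
- $a$ leads from every state of world $j<n$ to $\epsilon_{j+1}$ and has no other transitions.
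- In world $j$, the constant $b$ tests whether $z_j(u,v)$ holds in $I^m_{\iota(j)}$.

An $E$-formula $\psi$ is *true at $\nu$ in* $M_\iota^m$ if $\nu\in M_\iota^m[\![\psi^w]\!]$. Runs of $E$-programs are understood in the same way.

These runs change $w$ only by executing $a$, and then move to a later world. Call the formulas $\langle\alpha_{>o}\rangle\eta$, for subformulas $\langle\alpha\rangle\eta$ of $\psi$ and positions $o$ of $a$ in $\alpha$, the *continuations* of $\psi$. Later worlds influence $\psi$ only through their truth values.

**Lemma 8 (Localization).** *For every $E$-formula $\psi$ and world $j$ there is a plain $\Sigma_{E\cup\{j\}}$-formula $\psi^j$ such that, for almost all $m$, all $E$-arrangements $\iota$ and all $\nu$ in world $j$,*
$$\psi\text{ is true at }\nu\text{ in }M_\iota^m\quad\text{iff}\quad\nu\in I^m_{\iota(j)}[\![\psi^j]\!].$$
*If $\psi$ is plain, then $\psi^j=\psi$. If $\psi$ has placeholders, none of them in a continuation, the equivalence holds for all their values at once.*

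*Proof.* Use downward induction on $j$ and, within it, induction on $\psi$. The translation fixes atomic formulas and commutes with connectives and quantifiers. Let $\alpha^j$ result from $\alpha$ by replacing the positions of $a$ by $?\mathit{false}$, those of $b$ by $?z_j(u,v)$, and each test or domain formula $\eta$ by $\eta^j$. It describes the runs in world $j$ that do not execute $a$. Put
$$(\langle\alpha\rangle\eta)^j\equiv\langle\alpha^j\rangle\eta^j\lor\bigvee_{o\in O}\langle(\alpha_{<o})^j\rangle\mathit{true}.$$
Here $O$ is empty if $j=n$. Otherwise it is the set of positions $o$ of $a$ for which $\langle\alpha_{>o}\rangle\eta$ is true at $\epsilon_{j+1}$. Splitting a run at its first execution of $a$ proves the equivalence.

It remains to see that one set $O$ serves for all $\iota$ and almost all $m$. By induction, truth of a continuation $\gamma$ at $\epsilon_{j+1}$ amounts to truth in $I^m_{\iota(j+1)}$ of the closed plain formula $\langle\bar x:=0\rangle\gamma^{j+1}$, where $\bar x$ lists the free variables of $\gamma^{j+1}$. By Lemma 7(3) this is independent of $\iota$ for large $m$. The ultrafilter makes it constant for almost all $m$. ∎

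A *named state* of world $j$ has $w=j$, gives finitely many variables the values of specified constants, and is 0 elsewhere. Lemmas 7(3) and 8 leave exactly two possibilities for an $E$-formula $\psi$ and a world $j$:

- for almost all $m$ and all $\iota$, the formula $\psi$ is false throughout world $j$ in $M_\iota^m$; or
- there is a named state of world $j$ at which $\psi$ is true in $M_\iota^m$ for almost all $m$ and all $\iota$.

In the second case world $j$ *realizes* $\psi$. The formula $\psi$ *holds over $E$* if no world realizes $\neg\psi$.

Lemma 1 can be applied to worlds as follows. Let $\rho$ be admissible for $\phi$ and replace all its symbols by $E$-expressions. Call a predicate symbol $p$ *local* if $\rho p(\cdot)$ is not plain. Let $\tilde\phi$ give the additional argument $w$ only to the predicate symbols of $\phi$ that are not local.

Form $\tilde\rho$ by applying $(\ )^w$ to all replacements of $\rho$, except that in the replacements of nonlocal predicate symbols the placeholder for the new argument stands in place of $w$. Programs keep their bound variables. Replacements of function and predicate symbols keep their free variables, because $w$ is already free in those that are not plain. So $\tilde\rho$ is admissible for $\tilde\phi$. Since $\tilde\rho(\tilde\phi)=\rho(\phi)^w$, Lemma 1 gives
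$$\rho(\phi)\text{ is true at }\nu\text{ in }M_\iota^m\quad\text{iff}\quad\nu\in\tilde\rho^*_\nu M_\iota^m[\![\tilde\phi]\!].\tag{2}$$

### 6.2 Schemata

A schema of width $N$ distinguishes at most $2^N$ kinds of successor states. So one of the worlds is redundant, and all others can be taken from a single interpretation.

**Lemma 9 (Pruning).** *Let $|E|+2^N<n$. Consider an instance of a sound schema of width at most $N$ by a substitution $\rho$ that replaces all symbols by $E$-expressions. If its premises hold over $E$, so does its conclusion.*

*Proof.* Let the schema have premises $\phi_1,\dots,\phi_l$ and conclusion $\phi_0$. Suppose that world $j_0$ realizes $\neg\rho(\phi_0)$.

*Step 1: Choosing a redundant world.* Call a program constant $e$ of the schema *jumping* if $\rho e$ has a position of $a$. Let $\Gamma$ consist of:

- the formulas $\langle\alpha_{>o}\rangle\eta$, where $\langle\alpha\rangle\eta$ is a subformula of the schema and $o$ is a position of a jumping constant in $\alpha$;
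- the arguments of the unary quantifier symbols in the schema.

Then $|\Gamma|\le N$. Quantifier symbols and the replacements of jumping constants bind all variables. By admissibility, all function and predicate symbols in $\Gamma$ therefore have closed replacements, and $\rho$ is admissible for each $\gamma\in\Gamma$.

A *type* is a conjunction containing either $\rho(\gamma)$ or $\neg\rho(\gamma)$ for each $\gamma\in\Gamma$. There are at most $2^N$ types, and $|E|+1+2^N<n+1$. So there is a world $i\notin E\cup\{j_0\}$ that is not the last world realizing any type.

Choose an $E$-arrangement with $\iota(j)=i$ for all $j\ne i$. Choose $m$ for which the finitely many assertions about premises, conclusion and types that hold for almost all $m$ are correct. Put $M=M_\iota^m$. Let $\rho(\phi_0)$ be false at $\nu_0$ in world $j_0$, and put $K=\tilde\rho^*_{\nu_0}M$.

By (2), $\tilde\phi_0$ is false at $\nu_0$ in $K$. The second part of Lemma 1 applies to the premises and to $\Gamma$. It shows that $\tilde\phi_1,\dots,\tilde\phi_l$ are valid in $K$. It also shows that every state $\omega$ of world $i$ has a state $\pi(\omega)$ in a later world that satisfies the same $\tilde\gamma$, for $\gamma\in\Gamma$, in $K$. Let $\mathcal S'$ be the set of states outside world $i$, and let $\pi$ be the identity on $\mathcal S'$.

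*Step 2: Deleting that world.* Define an interpretation $J$ of the symbols of the schema over the state space $\mathcal S'$. Function symbols and local predicate symbols are as in $K$. For any other predicate symbol, $K(p)(d,\cdot)$ is the same relation for all $d$ with $\mathrm{wd}(d)\ne i$, by the choice of $\iota$. Let $J(p)$ be that relation. Further,
$$\begin{aligned}
J(P)&=K(P)\cap\mathcal S',\\
J(e)&=\{(\nu,\pi(\omega)):\nu\in\mathcal S',\ (\nu,\omega)\in K(e)\},\\
J(C)\big(K[\![\tilde\gamma]\!]\cap\mathcal S'\big)&=K[\![C(\tilde\gamma)]\!]\cap\mathcal S'\qquad(\gamma\in\Gamma),
\end{aligned}$$
with $J(C)$ arbitrary on other sets. The last clause is consistent: if two of the sets $K[\![\tilde\gamma]\!]$ differ at $\omega$, they differ at $\pi(\omega)\in\mathcal S'$.

Every subformula $\psi$ of the schema satisfies
$$J[\![\psi]\!]=K[\![\tilde\psi]\!]\cap\mathcal S'.\tag{3}$$
The proof is by induction on $\psi$. The schema does not mention $w$, so only the case $\psi\equiv\langle\alpha\rangle\eta$ needs an argument. By induction, assignments, tests and differential equations make the same steps from $\mathcal S'$ in $J$ as in $K$. So do program constants that are not jumping.

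Call $(o,\omega)$ *$K$-good* if $\omega\in K[\![\langle\tilde\alpha_{>o}\rangle\tilde\eta]\!]$, and *$J$-good* if $\omega\in J[\![\langle\alpha_{>o}\rangle\eta]\!]$. Treat the start of $\alpha$ as an extra position with $\alpha_{>o}=\alpha$. If $o$ is a position of a jumping constant, then $(o,\omega)$ is $K$-good iff $(o,\pi(\omega))$ is. It suffices to show that the two notions agree on $\mathcal S'$.

A step in $J$ is a step in $K$ followed by $\pi$, and $\pi$ has an effect only after a jumping constant. So $J$-good pairs are $K$-good, by induction on the length of the witnessing run.

For the converse, use downward induction on the world of $\omega$. Take a witnessing run in $K$. If it stays in that world, it is a witnessing run in $J$. Otherwise let its first change of world occur at position $o_1$ and lead to $\omega_1$. Then $(o_1,\pi(\omega_1))$ is $K$-good and lies in a later world, so it is $J$-good. It is reached from $(o,\omega)$ in $J$. This proves (3).

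Thus the premises of the schema are valid in $J$, and its conclusion is not.

*Step 3: Meeting the side conditions.* It remains to express $J$ by an instance of the schema. The replacements will use fresh symbols, to which $J$ is extended.

For an $E$-formula $\eta$, construct $\eta^\circ$ with the same free variables that defines the part of $\mathcal S'$ where $\eta$ is true in $M$. If $\eta$ is plain, this part is $I_i^m[\![\eta]\!]\cap\mathcal S'$, so a fresh predicate symbol applied to the free variables of $\eta$ will do. Otherwise $w$ is free in $\eta$ and only finitely many variables $\bar x$ are not. Then take $\langle\bar x:=0\rangle P_\eta$ for a fresh $P_\eta$ that denotes this part.

For an $E$-program $\alpha$, let $\alpha^\circ$ replace the positions of $a$ by $?\mathit{false}$, each test or domain formula $\eta$ by $\eta^\circ$, and the remaining symbols by fresh copies with their meaning in $M$. Put
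$$\sigma P=(\rho P)^\circ,\qquad\sigma e=(\rho e)^\circ\ \cup\ \bigcup_o\Big(\big((\rho e)_{<o}\big)^\circ;e_o\Big),$$
where $o$ ranges over the positions of $a$ in $\rho e$. The fresh constant $e_o$ leads from each state of $\mathcal S'$ in world $j<n$ to all $\pi(\omega)$ such that $(\rho e)_{>o}$ leads from $\epsilon_{j+1}$ to $\omega$ in $M$. All other symbols are left unchanged by $\sigma$.

Now $\sigma P$ denotes $J(P)$. Splitting runs at their first execution of $a$ shows that $\sigma e$ denotes $J(e)$. By construction and (1), these replacements have no free or bound variables beyond those of $\rho P$ and $\rho e$ that the side conditions restrict. Since $\sigma$ replaces no function or predicate symbol, it is admissible and $\mathrm{FV}(\sigma)=\emptyset$. So it gives an instance of the schema.

A bijection from $\{d:\mathrm{wd}(d)\ne i\}$ to $\mathbb R$, applied to the value of $w$, turns $J$ into an ordinary interpretation over all states. This preserves the semantics of formulas that do not mention $w$. By Lemma 1 the instance is not locally sound, a contradiction. ∎

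### 6.3 Substitutions

An *$E$-translation* is a substitution that replaces every function or predicate symbol by a symbol of $\Sigma_E$ of the same kind and arity, and every abstract symbol by an $E$-expression. It never clashes. The next lemma turns any admissible substitution into a translation, at the price of at most one link.

**Lemma 10 (Naming).** *Let $\rho$ be admissible for $\phi$ and replace all symbols by $E$-expressions. Suppose that world $j$ realizes $\neg\rho(\phi)$. Put $E'=E\cup\{j\}$ if $\phi$ has a local predicate symbol, and $E'=E$ otherwise. If $|E'|<n$, there is an $E'$-translation $\tau$ such that $\tau(\phi)$ does not hold over $E'$.*

*Proof.* First arrange that no placeholder of any $\rho p(\cdot)$ occurs in a continuation. Suppose that the placeholders $\bar\cdot$ do. They are in the scope of $a$, so by admissibility only closed terms are put in for them in $\rho(\phi)$. Let $\bar\theta$ range over the finitely many tuples of these terms. Change the replacement of $p$ to
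$$\bigvee_{\bar\theta}\big(\bar\cdot=\bar\theta\land\rho p(\bar\theta,\cdot)\big),$$
which keeps the other placeholders. This preserves admissibility. It preserves the truth of $\rho(\phi)$ because a closed term has the same value in all worlds.

Let $\nu_0$ be the named state of world $j$ that refutes $\rho(\phi)$. Define $\tau$ as follows.

- On abstract symbols, $\tau$ agrees with $\rho$.
- $\tau f$ is the symbol for the polynomial obtained from $\rho f(\cdot)$ by inserting, for its variables, the constants or zeros that name $\nu_0$.
- $\tau p$ is the symbol defined by $\langle\bar x:=\bar c\rangle(\rho p(\cdot))^j$, where the assignments give the free variables of $(\rho p(\cdot))^j$ their values in $\nu_0$.

By Lemma 8 this is an $E'$-translation.

Take $\tilde\phi$ as formed for $\rho$. Let $\tilde\tau$ agree with $\tilde\rho$ on abstract symbols and with $\tau$ on function symbols. Let it replace a nonlocal $p(\cdot_0,\cdot)$ by $(\tau p)(\cdot_0,\cdot)$ and a local $p(\cdot)$ by $(\tau p)(w,\cdot)$. The only free variable this introduces is $w$, at places where $\tilde\rho$ introduces it too. So $\tilde\tau$ is admissible, and $\tilde\tau(\tilde\phi)=\tau(\phi)^w$.

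Every $E'$-arrangement $\iota$ is an $E$-arrangement. For almost all $m$, the adjoints $\tilde\tau^*_{\nu_0}M_\iota^m$ and $\tilde\rho^*_{\nu_0}M_\iota^m$ agree on the symbols of $\tilde\phi$. For local predicate symbols this is Lemma 8, and for all other symbols it holds by definition. By (2) and Lemma 1, $\tau(\phi)$ is false at $\nu_0$ for almost all $m$. ∎

### 6.4 Non-Eliminability

Schemata cost no links, and each naming step costs at most one. Counting links gives the lower bound.

**Theorem 11 (Lower bound).** *Assume that $2^{\aleph_0}$ is regular. Let $\mathsf C$ be a sound schematic calculus of width at most $N$. Every derivation of $\chi_n$ in $\mathsf C+\mathrm{US}$ has naming depth at least $n-2^N$.*

*Proof.* Induction on derivations proves the following claim.

> If $\psi$ has a derivation of naming depth at most $d$ and $|E|+d+2^N<n$, then $\tau(\psi)$ holds over $E$ for every $E$-translation $\tau$.

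Let the last step use the substitution $\sigma$, either to instantiate a schema or in rule US. Let $\rho$ arise by applying $\tau$ to all replacements of $\sigma$, counting an unreplaced symbol as its own replacement. Applying $\tau$ never enlarges the sets of free or bound variables and never shrinks the set of must-bound variables. So $\rho$ is admissible wherever $\sigma$ is, meets the same side conditions, and has $\mathrm{FV}(\rho)\subseteq\mathrm{FV}(\sigma)$. Moreover $\rho(\phi)=\tau(\sigma(\phi))$.

If the step instantiates a schema, the claim follows from the induction hypothesis and Lemma 9.

Otherwise the step infers $\psi=\sigma(\phi)$ from $\phi$. Suppose that $\rho(\phi)$ does not hold over $E$. Lemma 10 gives an $E'$-translation of $\phi$ that does not hold over $E'$. If the step is not a naming step, there are no local predicate symbols, so $E'=E$. If it is a naming step, then $|E'|\le|E|+1$ and the derivation of $\phi$ has naming depth at most $d-1$. Both cases contradict the induction hypothesis. This proves the claim.

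Suppose now that $\chi_n$ has a derivation of naming depth less than $n-2^N$. Take $E=\emptyset$ and a translation that fixes the symbols of $\chi_n$. Then $\chi_n$ holds over $\emptyset$. But in world $j$ of any $M_\iota^m$, the formula $Z$ defines the relation $z_j$ of $I^m_{\iota(j)}$. Since $\iota(j)\ne j$, Lemma 7(2) makes $H$ and $A_j(Z)$ true there. The run $\epsilon_0,\dots,\epsilon_n$ shows that $\chi_n$ is false at $\epsilon_0$, a contradiction. ∎

**Corollary 12 (Non-eliminability and hierarchy).** *Assume that $2^{\aleph_0}$ is regular, and let $\mathsf C$ be a sound schematic calculus of bounded width.*

1. *Some theorem of $\mathsf D+\mathrm{US}$ is not derivable in $\mathsf C$, even if all applications of US other than naming steps are allowed.*
2. *If $\mathsf C\supseteq\mathsf D$, then for every $d$ some formula is derivable in $\mathsf C+\mathrm{US}$ with naming depth $d+1$ but not with naming depth at most $d$.*

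*Proof.* If $N$ bounds the width, $\chi_{2^N+1}$ proves the first part by Theorems 3 and 11. If the second part failed for $d$, the formulas derivable with naming depth at most $d$ would be closed under US as well as under the schemata. They would include every $\chi_n$ by Theorem 3, contradicting Theorem 11. ∎

The set-theoretic assumption disappears for the calculi that a prover would implement.

**Corollary 13 (Provably sound calculi).** *Suppose that the instances of $\mathsf C$ form a recursively enumerable set, and that ZFC proves them to be the instances of a sound schematic calculus of width at most $N$. Then Theorem 11 and Corollary 12 hold for $\mathsf C$ without any assumption on $2^{\aleph_0}$. This applies in particular to $\mathsf C=\mathsf D$.*

*Proof.* Gödel's constructible universe satisfies ZFC and $2^{\aleph_0}=\aleph_1$, so the hypotheses of Theorem 11 hold there. Its conclusion is an arithmetical statement about finite derivations, and therefore holds outright. Corollary 12 uses only that conclusion and Theorem 3. ∎

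## 7 Conclusions

Uniform substitution is the only rule of the calculus in [10] that is not locally sound. This paper shows that it adds deductive power. Over $\mathsf D$, the naming depth needed for $\chi_n$ is $n$ up to an additive constant, and every additional level proves new theorems. Adding finitely many schemata whose soundness ZFC proves changes only the constant. A prover that allows substitution into derived lemmas therefore proves more than one that substitutes only into its axioms and rules.

The result has definite limits. The separating formulas contain program constants, and no separation is claimed for plain formulas. The proof needs infinitely many variables, so it does not cover presentations with a fixed finite set of variables, such as that of [12]. Rules that introduce a definition for a fresh predicate symbol are not locally sound, and the theorem does not exclude them as replacements for US. Finally, it is left open whether Theorem 11 holds for all sound calculi when the continuum is singular.

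## References

1. P. Blackburn and B. ten Cate. Pure extensions, proof rules, and hybrid axiomatics. *Studia Logica* 84, 2006.
2. M. Brieger, S. Mitsch and A. Platzer. Uniform substitution for dynamic logic with communicating hybrid programs. *CADE*, 2023. arXiv:2303.17333.
3. A. Church. *Introduction to Mathematical Logic*. Princeton University Press, 1956.
4. W. Craig. Three uses of the Herbrand–Gentzen theorem in relating model theory and proof theory. *J. Symbolic Logic* 22, 1957.
5. M. J. Fischer and R. E. Ladner. Propositional dynamic logic of regular programs. *J. Comput. Syst. Sci.* 18, 1979.
6. P. Hrubeš. Lower bounds for modal logics. *J. Symbolic Logic* 72, 2007.
7. E. Jeřábek. Substitution Frege and extended Frege proof systems in non-classical logics. *Ann. Pure Appl. Logic* 159, 2009.
8. J. D. Monk. Nonfinitizability of classes of representable cylindric algebras. *J. Symbolic Logic* 34, 1969.
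9. A. Platzer. The complete proof theory of hybrid systems. *LICS*, 2012.
10. A. Platzer. A uniform substitution calculus for differential dynamic logic. *CADE*, 2015. Numbering follows the long version, arXiv:1503.01981.
11. A. Platzer. A complete uniform substitution calculus for differential dynamic logic. *J. Autom. Reasoning* 59, 2017. arXiv:1601.06183.
12. A. Platzer. Uniform substitution at one fell swoop. *CADE*, 2019. arXiv:1902.07230.
13. E. Prebet and A. Platzer. Uniform substitution for differential refinement logic. *IJCAR*, 2024. arXiv:2404.16734.
14. M. Sipser. Borel sets and circuit complexity. *STOC*, 1983.
15. J. R. Steel. Forcing with tagged trees. *Ann. Math. Logic* 15, 1978.
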